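\documentclass[12pt]{article}
\usepackage{amsfonts,amsthm,amsmath,amssymb,indentfirst}
\usepackage{algorithm}
\usepackage{algorithmic}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{Theorem}[lemma]{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{example}[lemma]{Example}
\newtheorem{remark}[lemma]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\pE}{\widetilde{\mathbb E}}
\newcommand{\cS}{\mathcal S}
\newcommand{\one}{\mathbf 1}
\newcommand{\bv}{\mathbf v}
\newcommand{\bw}{\mathbf w}
\DeclareMathOperator{\Stab}{Stab}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\im}{im}

\begin{document}
\title{The Asymptotically Optimal Bicriteria Ratio for Minimum Linear Cost Partial Multi-Cover under the Small-Set Expansion Hypothesis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how the best bicriteria performance ratio for the {\em minimum partial multi-cover problem} (PMC) grows as the permitted loss of coverage tends to zero, assuming the Small-Set Expansion Hypothesis (SSEH) and $NP\not\subseteq BPP$.

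In PMC, an element $e$ counts only if it lies in at least $r_e$ chosen sets, and one has to collect a fraction $q$ of the total profit of the elements at minimum linear cost. A bicriteria algorithm may settle for a fraction $q-\varepsilon$. The known ratios grow like $1/\varepsilon$, and they also depend on the frequency $f$ or on the number of elements.

Fix $q\in(0,1)$ and an upper bound $r\geq 2$ on the requirements. We give a randomized algorithm, polynomial for each fixed $\varepsilon$, whose ratio as $\varepsilon\to0$ is
$$
(1+o(1))\,\frac1r\left(\frac{r!}{2r-1}\right)^{1/r}\left(\frac{1-q}{\varepsilon}\right)^{1-1/r}.
$$
Under the above assumptions, and with no restriction on $f$, we prove that this is optimal, including the leading constant, even for unit costs and unit profits. For $r=2$ the threshold is $(1+o(1))\sqrt{(1-q)/(6\varepsilon)}$. When the requirements are unbounded, the same methods give the threshold $(1+o(1))(1-q)/\varepsilon$.
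\end{abstract}

\section{Introduction}

Two standard generalizations of {\em Set Cover} are {\em partial cover}, in which some elements may be given up, and {\em multi-cover}, in which an element $e$ needs $r_e$ sets. Each of them can be approximated about as well as Set Cover. The {\em minimum partial multi-cover problem} (PMC) has both features and is much harder, because the sets spent on an element earn nothing until its whole requirement is met. This has led to the study of {\em $(\varepsilon,\alpha)$-approximations}, which fully cover a fraction $q-\varepsilon$ of the profit and pay at most $\alpha$ times the optimal cost of covering a fraction $q$.

Shi, Zhang and Du \cite{SZD} obtained $\alpha=O(b/\varepsilon)$ for bounded requirements, where $b=\max_e\binom{f}{r_e}$ and the {\em frequency} $f$ is the largest number of sets in which an element lies. Their algorithm allows a monotone submodular cost, and they point out its consequence for PMC, where the cost is linear. We ask how far this consequence can be improved. It turns out that $b$ can be removed and that $1/\varepsilon$ can be lowered to $(1/\varepsilon)^{1-1/r}$ when the requirements are at most $r$. Under the Small-Set Expansion Hypothesis (SSEH), the improvement stops there, at an explicit constant.

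\subsection{Related Work}

For PMC without loss of coverage, Ran {\em et al.} \cite{RSTZ} gave a reduction from the densest $k$-subgraph problem. For the bicriteria version with $n$ elements of unit profit, Shi {\em et al.} \cite{SRZ} achieved ratio $O(r_{\max}\log^2n/\varepsilon)$ while covering $(1-\varepsilon)qn$ elements, where $r_{\max}=\max_er_e$. Ran {\em et al.} \cite{RZTD} removed $r_{\max}$. For constant $q$, they cover $(1-\frac{\varepsilon}{2\log n})qn$ elements with ratio $O(\varepsilon^{-1}H_\Delta\log^2 n)$, where $H_\Delta$ is the harmonic number of the largest set size. We know of no earlier ratio which is independent of both $f$ and $n$.

On the hardness side, the closest work is that of Ghoshal and Lee \cite{GL} on the densest $k$-subhypergraph problem, which corresponds to the case $r_e\equiv f=r$. Under SSEH, it is hard to tell whether a fraction $\mu$ of the vertices can induce a fraction $\Omega(\mu/(r^3\log(1/\mu)))$ of the hyperedges or only a fraction $O(\mu^r)$. They also gave an algorithm matching this gap up to a factor depending on $r$. Their gap translates into a lower bound of order $\varepsilon^{-(1-1/r)}/\log(1/\varepsilon)$ for PMC, so the exponent in our lower bound is implicit in their work. Their later theorem for general predicates \cite{GL2} loses a factor $\log^2(1/\mu)$ as well as factors depending on the arity. For hyperedges of large size, Manurangsi \cite{Man} proved a nearly perfect gap for hypergraph bisection under SSEH.

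Optimal constants coming from the Poisson distribution are known when the reward of an element is a {\em concave} function of the number of sets covering it, see Feige \cite{Feige} and Barman {\em et al.} \cite{BFGG,BFF}. Concavity makes it useless to concentrate the budget on a small part of the instance. In PMC such concentration is profitable, and a reduction has to prevent it.

\subsection{Our Contribution}

Let $r$-PMC denote PMC with $r_{\max}\leq r$. For fixed $r\geq2$ and $q\in(0,1)$, put
\begin{equation}\label{eq:Lambda}
\Lambda(\varepsilon)=\frac1r\left(\frac{r!}{2r-1}\right)^{1/r}\left(\frac{1-q}{\varepsilon}\right)^{1-1/r}.
\end{equation}
Our main result has two halves. Let $t>0$ be a constant, and let $\varepsilon$ be any constant which is small enough in terms of $r,q,t$.
\begin{itemize}
\item If $t<1$, then under SSEH, $r$-PMC has no $(\varepsilon,t\Lambda(\varepsilon))$-approximation unless $NP\subseteq BPP$ (Theorem \ref{th:lower}). The hard instances have unit costs, unit profits, and a constant frequency which grows with $1/\varepsilon$.
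\item If $t>1$, then $r$-PMC has a randomized $(\varepsilon,t\Lambda(\varepsilon))$-approximation (Theorem \ref{th:upper}). The degree of its polynomial running time depends on $\varepsilon$.
\end{itemize}

Both halves are governed by the same extremal element. It receives one unit of its requirement from a single ``heavy'' set and the other $r-1$ units from a large number of ``light'' sets. The reduction builds instances in which every element that matters has this form. The algorithm uses a semidefinite program to show that nothing worse can occur: two heavy sets which serve an element together are correlated, and so they can be selected together at small extra cost. The linear relaxation underlying the program does not reach the optimal constant (Example \ref{ex:lp}).

Several tools are borrowed. The use of randomly permuted tuples of vertices is due to Raghavendra and Steurer \cite{RS}, and the idea of hiding most coordinates of a tuple to force mixing is due to Raghavendra, Steurer and Tulsiani \cite{RST}. Our reduction joins a whole tuple to all blocks of $r-1$ random partitions of it. This is what avoids any loss in the constant, and its analysis needs no invariance principle. The algorithm uses the conditioning technique of \cite{BRS,RT} and Gaussian threshold rounding as in \cite{RT}. That semidefinite programming beats independent sampling on hypergraphs was shown in \cite{GL}.

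Section 2 collects definitions and two analytic facts. The lower bound is proved in Section 3 and the algorithm is given in Section 4. Section 5 adapts both to unbounded requirements, a case asked about in \cite{SZD}. Section 6 concludes. All our algorithms are for linear costs.

\section{Preliminaries}

\begin{definition}[Partial Multi-Cover (PMC)]
An instance consists of an element set $E$, an indexed collection $\cS$ of subsets of $E$ with costs $c_S\geq0$, a positive integer requirement $r_e$ and a profit $p_e>0$ for each $e\in E$, and a covering ratio $q$. Profits are scaled so that $\sum_ep_e=1$. A sub-collection $\cS'$ {\em fully covers} $e$ if at least $r_e$ of its members contain $e$. Write $p(\cS')$ for the profit of the fully covered elements and $c(\cS')=\sum_{S\in\cS'}c_S$. We assume $p(\cS)\geq q$ and let $opt=\min\{c(\cS')\colon p(\cS')\geq q\}$.
\end{definition}

An {\em $(\varepsilon,\alpha)$-approximation} is a randomized polynomial-time algorithm which, with probability at least $2/3$, returns $\cS'$ with $p(\cS')\geq q-\varepsilon$ and $c(\cS')\leq\alpha\cdot opt$. Throughout, $q\in(0,1)$ and $\varepsilon$ are constants.

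The constant in \eqref{eq:Lambda} arises as follows. For $r\geq2$ and $\alpha>0$, let
$$
a_r=\frac{(r-1)^{r-1}}{(r-1)!}+\frac{(r-1)^r}{r!}=\frac{(2r-1)(r-1)^{r-1}}{r!},\qquad \theta=\alpha^{-r/(r-1)},
$$
and let $s_r=(ra_r)^{-1/(r-1)}$ and $\gamma_r=(1-1/r)s_r<1$. Then $\alpha\theta=\theta^{1/r}$, and differentiation gives
\begin{equation}\label{eq:max}
\max_{y\geq0}\big(y-a_r(\alpha y)^r\big)=\gamma_r\theta,\quad\mbox{attained at } y=s_r\theta.
\end{equation}
Since $\gamma_r^{r-1}=r!/(r^r(2r-1))$, we have $\Lambda(\varepsilon)=(\gamma_r(1-q)/\varepsilon)^{1-1/r}$. Hence
\begin{equation}\label{eq:scale}
\alpha=t\Lambda(\varepsilon)\quad\mbox{implies}\quad(1-q)\gamma_r\theta=t^{-r/(r-1)}\varepsilon .
\end{equation}

For a regular graph $G$ on vertex set $V$ and for $U\subseteq V$, let $\Phi(U)$ be the probability that a random neighbor of a random vertex of $U$ lies outside $U$.

\begin{definition}[Small-Set Expansion Hypothesis \cite{RS}]
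SSEH asserts that for every $\eta>0$ there is $\delta\in(0,\eta]$ such that it is NP-hard to distinguish between the following two kinds of regular graphs.

{\em Yes-graph:} some $U\subseteq V$ with $|U|=\delta|V|$ has $\Phi(U)\leq\eta$.

{\em No-graph:} every $U\subseteq V$ with $|U|=\delta|V|$ has $\Phi(U)\geq1-\eta$.
\end{definition}

Here $\delta|V|$ is an integer, which we may assume to be at least 2. The condition $\delta\leq\eta$ is no restriction: averaging over $U$ shows that a no-graph has $\delta\leq2\eta$, and one can apply the hypothesis with $\eta/2$.

Expectations, inner products and norms of functions on $V^L$ refer to the uniform distribution. We also write $G$ for the random walk operator of the graph, and $G^{\otimes L}$ for the operator which takes an independent step in each coordinate. Every $F\colon V^L\to\mathbb R$ has a unique orthogonal decomposition $F=\sum_{J\subseteq[L]}F_J$, in which $F_J$ depends only on the coordinates in $J$ and has mean zero in each of them \cite[Chapter 8]{OD}. For $\rho\in[0,1]$, let
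$$
\Stab_\rho(F)=\sum_{J}\rho^{|J|}\|F_J\|^2 .
$$
This quantity is nondecreasing in $\rho$, and it is multiplicative for products of functions on disjoint sets of coordinates. The next lemma is a form of Hoeffding's variance bound for $U$-statistics \cite{Hoe}.

\begin{lemma}\label{lem:sub}
Let $F\colon V^L\to\mathbb R$, let $\sigma\colon[L]\to[R]$ be a uniformly random injection, and let $g(v_1,\ldots,v_R)=\E_\sigma F(v_{\sigma(1)},\ldots,v_{\sigma(L)})$. Then $\E[g^2]\leq\Stab_{L/R}(F)$.
\end{lemma}
\begin{proof}
For fixed $\sigma$, the $J$-component of $F(v_{\sigma(1)},\ldots,v_{\sigma(L)})$ is a relabeling of $F_{\sigma^{-1}(J)}$ if $J\subseteq\im\sigma$, and is zero otherwise. By the Cauchy--Schwarz inequality,
$$
\|g_J\|^2\leq\Pr[J\subseteq\im\sigma]\cdot\E_\sigma\big[\one_{J\subseteq\im\sigma}\|F_{\sigma^{-1}(J)}\|^2\big].
$$
Now use $\Pr[J\subseteq\im\sigma]\leq(L/R)^{|J|}$ and sum over $J$.
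\end{proof}

\begin{lemma}\label{lem:gauss}
Let $g_1,g_2$ be jointly Gaussian standard variables with correlation $\rho$. Let $\mathcal E_i$ be the event $g_i\geq z$, and let $\varphi=\Pr[\mathcal E_i]$.
\begin{itemize}
\item[$(i)$] $|\Pr[\mathcal E_1\cap\mathcal E_2]-\varphi^2|\leq|\rho|$.
\item[$(ii)$] For fixed $\rho_0>0$, $\Pr[\mathcal E_1\cap\mathcal E_2]/\varphi^2\to\infty$ as $\varphi\to0$, uniformly in $\rho\geq\rho_0$.
\end{itemize}
\end{lemma}
\begin{proof}
The difference in $(i)$ equals $\sum_{d\geq1}\rho^dh_d^2$, where the $h_d$ are the Hermite coefficients of $\one_{[z,\infty)}$ and $\sum_dh_d^2\leq1$. For $(ii)$, write $g_{1,2}=\sqrt{(1+\rho)/2}\,g\pm\sqrt{(1-\rho)/2}\,g'$ with independent standard $g,g'$. Both events occur if $|g'|\leq1$ and $g\geq(z+1)\sqrt{2/(1+\rho_0)}$. As $z\to\infty$, this has probability $\exp(-(1+o(1))z^2/(1+\rho_0))$, whereas $\varphi^2=\exp(-(1+o(1))z^2)$.
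\end{proof}

\section{Lower Bound for $r$-PMC}

\subsection{The Reduction}

Fix $r\geq2$, $y\in(0,1)$ and $\alpha>0$. Let $k\geq r^2$ be a large integer. In Lemmas \ref{lem:yes}--\ref{lem:no}, $o(1)$ denotes a term which tends to zero as $k\to\infty$, at a rate depending only on $r,y,\alpha$. Let $\eta=y^2/(72k^6)$, let $\delta\leq\eta$ be given by SSEH, and put $\ell=\lfloor y/(k\delta)\rfloor$ and $R=k\ell$. Then
\begin{equation}\label{eq:ell}
\ell\geq\frac{y}{2k\delta},\qquad y-k\eta\leq R\delta\leq y .
\end{equation}

Given a regular graph $G$, we build a set system with two kinds of sets, all of cost 1.
\begin{itemize}
\item There is a {\em heavy set} $H(\bv)$ for each $\bv\in V^R$.
\item There is a {\em light set} $L(j,i,\bw,u)$ for each $j\in[r-1]$, $i\in[k]$, $\bw\in V^\ell$ and $u\in[2|V|^{R-\ell}]$.
\end{itemize}
The index $u$ only serves to adjust the relative cost of the two kinds: each pair $(j,i)$ has $2|V|^R$ light sets. There is one element for each outcome of the following experiment.
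\begin{enumerate}
\item Choose $\bv\in V^R$ uniformly. The element belongs to $H(\bv)$.
\item Perform $r-1$ independent rounds. In round $j$, permute the coordinates of $\bv$ uniformly at random, replace each coordinate by an independent random neighbor, and cut the result into $k$ consecutive blocks $\bw_{j,1},\ldots,\bw_{j,k}\in V^\ell$. For each $i\in[k]$, choose a uniform index $u_{j,i}$. The element belongs to $L(j,i,\bw_{j,i},u_{j,i})$.
\end{enumerate}
All outcomes are equally likely, and their number is polynomial because $R$ is a constant. All elements have the same profit and requirement $r$, and each lies in $1+(r-1)k$ sets. Let
$$
B=(2r-1)y|V|^R .
$$

\begin{lemma}\label{lem:yes}
If $G$ is a yes-graph, then some sub-collection of at most $B$ sets fully covers a fraction at least $1-e^{-y}-o(1)$ of the elements.
\end{lemma}
\begin{proof}
Let $|U|=\delta|V|$ and $\Phi(U)\leq\eta$. Select every heavy or light set whose tuple has a coordinate in $U$. The number of selected sets is at most $R\delta|V|^R+(r-1)k\cdot\ell\delta\cdot2|V|^R\leq B$.

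The tuple $\bv$ has a coordinate in $U$ with probability at least $1-e^{-R\delta}\geq1-e^{-y}-k\eta$. Given this, the first such coordinate is uniform in $U$, so with probability at least $1-(r-1)\eta$ it stays in $U$ in every round. In that case the heavy set of the element and at least one of its light sets from each round are selected. Finally, $(k+r)\eta=o(1)$.
\end{proof}

\subsection{Soundness Analysis}

In this subsection $G$ is a no-graph. We show that for any sub-collection, the light sets cannot be made to gather on the elements whose heavy set is selected. The first lemma is the only place where the expansion of $G$ is used.

\begin{lemma}\label{lem:sparse}
If $M\geq1$ and $h\colon V\to[0,1]$ satisfies $\E h\leq M\delta$, then $\|Gh\|^2\leq9M^2\eta\delta$.
\end{lemma}
\begin{proof}
Let $m=\lfloor\delta|V|/2\rfloor\geq\delta|V|/3$. Any two vertex sets $U,U'$ of size at most $m$ lie in a common set $U''$ of size $\delta|V|$. Hence $\langle\one_U,G\one_{U'}\rangle\leq\langle\one_{U''},G\one_{U''}\rangle\leq\eta\delta$. Each of $h/(3M)$ and $Gh/(3M)$ has values in $[0,1]$ whose sum is at most $m$, so it is a convex combination of indicators of such sets. Therefore $\|Gh\|^2=\langle h,G(Gh)\rangle\leq9M^2\eta\delta$.
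\end{proof}

\begin{lemma}\label{lem:stab}
Let $F\colon V^\ell\to[0,1]$ be invariant under permutations of its coordinates. Put $\mu=\E F$, $\bar\mu=\mu+1/k$ and $\zeta=10r/\sqrt k$. Then
$$
\Stab_{r/k}(G^{\otimes\ell}F)\leq\mu^2+\zeta\bar\mu^2 .
$$
\end{lemma}
\begin{proof}
Let $h(v)=\E[F(\bw)\mid w_1=v]-\mu$. By symmetry, $F_{\{i\}}(\bw)=h(w_i)$ for every $i$. So $|h|\leq1$, $\E h=0$ and $\ell\|h\|^2\leq1$. The components of $G^{\otimes\ell}F$ on single coordinates are $(Gh)(w_i)$, and their total squared norm is $\ell\|Gh\|^2$. To bound it, write $h=h_1+h_2$, where $h_1=h\one_{|h|\leq1/k}$.

By \eqref{eq:ell}, $\E|h_2|\leq k\|h\|^2\leq k/\ell\leq M\delta$ for $M=2k^2/y$. Since $|Gh_2|\leq G|h_2|$ and $\ell\delta\leq1$, Lemma \ref{lem:sparse} and the choice of $\eta$ give
\begin{equation}\label{eq:big}
\ell\|Gh_2\|^2\leq9M^2\eta=\frac1{2k^2}\leq\frac12\bar\mu^{3/2}.
\end{equation}

For $h_1$ we prove a weak version of the level-1 inequality (cf. \cite[Chapter 5]{OD}). Let $W=\ell\|h_1\|^2$ and $Z(\bw)=\sum_{i=1}^\ell(h_1(w_i)-\E h_1)$. Then $\E[FZ]=\ell\langle h,h_1\rangle=W$. The terms of $Z$ are independent, have mean zero and are bounded by $2/k$. Their variances sum to at most $W$. Hence $\E Z^4\leq3W^2+4W/k^2$. By H\"older's inequality and $\E F^{4/3}\leq\mu$,
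$$
W^4\leq\mu^3\,(3W^2+4W/k^2).
$$
Thus either $W\leq4/k^2$ or $W\leq2\mu^{3/2}$. In both cases $W\leq4\bar\mu^{3/2}$. Since $\|Gh_1\|\leq\|h_1\|$, combining this with \eqref{eq:big} gives $\ell\|Gh\|^2\leq2W+2\ell\|Gh_2\|^2\leq9\bar\mu^{3/2}$.

The components of $G^{\otimes\ell}F$ on two or more coordinates have total squared norm at most $\|G^{\otimes\ell}F\|^2\leq\mu$. Using $\bar\mu\geq1/k$ and $k\geq r^2$, we get
$$
\Stab_{r/k}(G^{\otimes\ell}F)\leq\mu^2+\frac{9r}{k}\bar\mu^{3/2}+\frac{r^2}{k^2}\bar\mu
\leq\mu^2+\Big(\frac{9r}{\sqrt k}+\frac{r^2}{k}\Big)\bar\mu^2\leq\mu^2+\zeta\bar\mu^2 .
$$
The lemma follows.
\end{proof}

Now fix a sub-collection $\cS'$ with $|\cS'|\leq\alpha B$. Let $\mu_0$ be the fraction of the heavy sets which are in $\cS'$, and let $\mu_{j,i}$ be the corresponding fraction of the light sets of the pair $(j,i)$. Put $\lambda_j=\sum_i\mu_{j,i}$ and $\lambda=\sum_j\lambda_j$. Since $|\cS'|=(\mu_0+2\lambda)|V|^R$,
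\begin{equation}\label{eq:budget}
\mu_0+2\lambda\leq(2r-1)\alpha y .
\end{equation}
For a random element, let $N_j$ be the number of its light sets from round $j$ which are in $\cS'$, and let $N=\sum_jN_j$. The next lemma compares $N$ with a Poisson variable of mean $\lambda$.

\begin{lemma}\label{lem:poisson}
All but a fraction $o(1)$ of the tuples $\bv\in V^R$ satisfy
$$
\E\Big[\binom Nm\Bigm|\bv\Big]\leq\frac{\lambda^m}{m!}+o(1)\quad\mbox{for } m=1,\ldots,r.
$$
\end{lemma}
\begin{proof}
Let $F_{j,i}(\bw)$ be the probability that $L(j,i,\bw',u)\in\cS'$, where $u$ is uniform and $\bw'$ is a random reordering of $\bw$. This function is symmetric and has mean $\mu_{j,i}$. For $I\subseteq[k]$ with $|I|=m\leq r$, let $g_{j,I}(\bv)$ be the probability, given $\bv$, that the light sets of round $j$ with $i\in I$ are all in $\cS'$.

Reordering each block at random does not change the distribution of a round. So $g_{j,I}$ is obtained as in Lemma \ref{lem:sub}, with $L=m\ell$, from the product of the functions $G^{\otimes\ell}F_{j,i}$, $i\in I$, placed on disjoint blocks of coordinates. In particular $\E g_{j,I}=\prod_{i\in I}\mu_{j,i}$. As $L/R\leq r/k$, Lemmas \ref{lem:sub} and \ref{lem:stab} yield
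$$
\Var(g_{j,I})\leq\prod_{i\in I}(\mu_{j,i}^2+\zeta\bar\mu_{j,i}^2)-\prod_{i\in I}\mu_{j,i}^2\leq\big((1+\zeta)^r-1\big)\prod_{i\in I}\bar\mu_{j,i}^2,
$$
where $\bar\mu_{j,i}=\mu_{j,i}+1/k$.

Let $\Gamma_{j,m}(\bv)=\E[\binom{N_j}m\mid\bv]=\sum_{|I|=m}g_{j,I}(\bv)$. Its mean is at most $\lambda_j^m/m!$. By \eqref{eq:budget}, $\sum_i\bar\mu_{j,i}=\lambda_j+1\leq r\alpha y+1$. So, by the triangle inequality, the standard deviation of $\Gamma_{j,m}$ is at most
$$
\omega=\big((1+\zeta)^r-1\big)^{1/2}(r\alpha y+1)^r=o(1).
$$
By Chebyshev's inequality, all but a fraction $r^2\omega$ of the tuples satisfy $\Gamma_{j,m}(\bv)\leq\lambda_j^m/m!+\sqrt\omega$ for all $j$ and all $m\leq r$. The rounds are independent given $\bv$. For such a tuple, Vandermonde's identity and the multinomial theorem therefore give
$$
\E\Big[\binom Nm\Bigm|\bv\Big]=\sum_{m_1+\cdots+m_{r-1}=m}\ \prod_j\Gamma_{j,m_j}(\bv)\leq\frac{\lambda^m}{m!}+o(1),
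$$
as claimed.
\end{proof}

\begin{lemma}\label{lem:no}
If $G$ is a no-graph, then every sub-collection of at most $\alpha B$ sets fully covers a fraction at most $a_r(\alpha y)^r+o(1)$ of the elements.
\end{lemma}
\begin{proof}
The indicator that an element is fully covered is at most $\one_{H(\bv)\in\cS'}\binom N{r-1}+\binom Nr$. Use this bound for the tuples satisfying Lemma \ref{lem:poisson}, and the bound 1 for the others. The fully covered fraction is then at most $o(1)$ plus
$$
\mu_0\frac{\lambda^{r-1}}{(r-1)!}+\frac{\lambda^r}{r!}=a_r\Big(\frac\lambda{r-1}\Big)^{r-1}\cdot\frac{r\mu_0+\lambda}{2r-1}.
$$
The $r$ factors following $a_r$ have arithmetic mean
$$
\frac1r\Big(\lambda+\frac{r\mu_0+\lambda}{2r-1}\Big)=\frac{\mu_0+2\lambda}{2r-1},
$$
which is at most $\alpha y$ by \eqref{eq:budget}. So their product is at most $(\alpha y)^r$.
\end{proof}

\subsection{Inapproximability}

It remains to move the covering ratio to the prescribed value $q$.

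\begin{lemma}\label{lem:pad}
Let $0\leq\phi_0<\phi_1<q$ be constants with $\phi_1-\phi_0>\varepsilon/(1-q)$. Suppose that in the above reduction, some sub-collection of at most $B$ sets fully covers a fraction at least $\phi_1$ when $G$ is a yes-graph, and every sub-collection of at most $\alpha B$ sets fully covers a fraction at most $\phi_0$ when $G$ is a no-graph. Then for any constant $\alpha'<\alpha$, an $(\varepsilon,\alpha')$-approximation for $r$-PMC with covering ratio $q$ distinguishes yes-graphs from no-graphs in randomized polynomial time.
\end{lemma}
\begin{proof}
We have $(1-q+\varepsilon)(1-\phi_1)\leq(1-q)(1-\phi_1)+\varepsilon<(1-q)(1-\phi_0)$. So there is a rational constant $\chi$ with
$$
\frac{1-q+\varepsilon}{1-\phi_0}<\chi<\frac{1-q}{1-\phi_1}<1 .
$$
Replicate the old elements equally often and add new elements of requirement $r$, so that the old ones form a fraction $\chi$ of all elements. Add $r$ sets of cost 1, each consisting of all new elements.

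For a yes-graph, at most $B+r$ sets leave a fraction at most $\chi(1-\phi_1)<1-q$ not fully covered, so $opt\leq B+r$. For large $|V|$, the algorithm thus returns at most $\alpha'(B+r)\leq\alpha B$ sets of profit at least $q-\varepsilon$. For a no-graph no such sub-collection exists, because $\chi(1-\phi_0)>1-q+\varepsilon$.
\end{proof}

\begin{Theorem}\label{th:lower}
Assume SSEH and $NP\not\subseteq BPP$. Let $r\geq2$, $q\in(0,1)$ and $0<t<1$. For every sufficiently small constant $\varepsilon>0$, $r$-PMC with covering ratio $q$ has no $(\varepsilon,t\Lambda(\varepsilon))$-approximation. This holds even for instances with unit costs, equal profits, $r_e\equiv r$, and frequency bounded by a constant depending on $r,q,t,\varepsilon$.
\end{Theorem}
\begin{proof}
Fix $t'\in(t,1)$, and set $\alpha=t'\Lambda(\varepsilon)$ and $y=s_r\theta=O(\varepsilon)$. By \eqref{eq:max} and \eqref{eq:scale},
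$$
1-e^{-y}-a_r(\alpha y)^r\geq\gamma_r\theta-\frac{y^2}2=(t')^{-r/(r-1)}\frac{\varepsilon}{1-q}-O(\varepsilon^2).
$$
For small $\varepsilon$, this is strictly larger than $\varepsilon/(1-q)$, and $y<q$. Fix such an $\varepsilon$ and take $k$ large. Lemmas \ref{lem:yes} and \ref{lem:no} then supply the constants $\phi_1$ and $\phi_0$ required in Lemma \ref{lem:pad}, which we apply with $\alpha'=t\Lambda(\varepsilon)$.
\end{proof}

\section{Approximation Algorithm for $r$-PMC}

\subsection{Integer Program and Semidefinite Relaxation}

In this section $B>0$ denotes a guess of $opt$. Delete the sets of cost larger than $B$, and consider the following system in 0--1 variables:
\begin{equation}\label{eq:ip}
\begin{aligned}
&\sum_Sc_SX_S\leq B,\qquad\sum_ep_eY_e\geq q,\\
&\sum_{S\ni e}Z_{e,S}=r_eY_e&&\mbox{for } e\in E,\\
&Z_{e,S}\leq X_S,\qquad Z_{e,S}\leq Y_e&&\mbox{for } e\in S\in\cS .
\end{aligned}
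\end{equation}
Here $X_S=1$ means that $S$ is selected, $Y_e=1$ means that $e$ is counted, and $Z_{e,S}=1$ means that $S$ is one of the $r_e$ sets assigned to $e$. The system is feasible if $B\geq opt$. Its covering constraints are a compact form of those in \cite{SRZ}. The linear relaxation of \eqref{eq:ip} is too weak to match Theorem \ref{th:lower}.

\begin{example}\label{ex:lp}
Let the sets be the $m$ vertices of a large complete graph, with unit costs, and let the elements be its edges, with requirement 2. Giving all variables the value $y=1/(2\alpha^2)$ yields fractional cost $ym$ and fractional profit $y$. Any $\alpha ym$ vertices have profit at most $(\alpha y)^2=y-1/(4\alpha^2)$. After the padding of Lemma \ref{lem:pad}, it follows that the ratio measured against the linear relaxation is at least $(1-o(1))\sqrt{(1-q)/(4\varepsilon)}$, whereas $\Lambda(\varepsilon)=\sqrt{(1-q)/(6\varepsilon)}$.
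\end{example}

We therefore use the Lasserre hierarchy \cite{Las}. Write the constraints of \eqref{eq:ip}, and the bounds $0\leq w\leq1$ for each variable $w$, in the form $g\geq0$. A {\em level-$D$ solution} is a linear functional $\pE$ on the polynomials of degree at most $2D+1$, reduced by the rules $w^2=w$, such that $\pE[1]=1$ and
\begin{equation}\label{eq:las}
\pE[h^2]\geq0,\quad\pE[h^2g]\geq0\quad\mbox{for all constraints $g$ and all $h$ with }\deg h\leq D .
\end{equation}
Every integral solution gives a level-$D$ solution. For constant $D$, \eqref{eq:las} is a semidefinite program of polynomial size. As usual, we suppress the exponentially small numerical error in solving it. This is harmless here, since the final estimates have constant slack and we condition only on events of constant probability.

For $D\geq1$, write
$$
x_S=\pE[X_S],\quad y_e=\pE[Y_e],\quad z_{e,S}=\pE[Z_{e,S}],\quad x_{ST}=\pE[X_SX_T],
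$$
and $\cov(S,T)=x_{ST}-x_Sx_T$. Then $(x,y,z)$ satisfies the linear relaxation of \eqref{eq:ip}, and the matrix $\cov$ is positive semidefinite with diagonal entries $x_S(1-x_S)$.

\begin{lemma}\label{lem:pairs}
In a solution of level at least 1, any family $\mathcal H$ of sets containing $e$ satisfies
$$
\sum_{S\in\mathcal H}z_{e,S}\leq y_e+\sum_{S\in\mathcal H}\ \sum_{T\in\mathcal H\setminus\{S\}}x_{ST}.
$$
\end{lemma}
\begin{proof}
Taking $h$ to be a single variable in \eqref{eq:las} gives $\pE[Y_eZ_{e,S}]\geq z_{e,S}$ and $\pE[Z_{e,S}Z_{e,T}]\leq\pE[X_SZ_{e,T}]\leq x_{ST}$. Substitute these in the expansion of $\pE[(Y_e-\sum_{S\in\mathcal H}Z_{e,S})^2]\geq0$.
\end{proof}

The following is a cost-weighted version of the conditioning argument of \cite{BRS,RT}.

\begin{lemma}\label{lem:cond}
Let $\beta\in(0,1)$ be a constant. From a solution of level $\lceil1/\beta\rceil+1$, one can compute in polynomial time a solution of level at least 1 such that
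\begin{equation}\label{eq:cond}
\sum_Sc_S\cov(S,T)^2\leq\beta B\quad\mbox{for every set } T .
\end{equation}
\end{lemma}
\begin{proof}
The potential $\Psi=\sum_Sc_Sx_S^2$ always lies in $[0,B]$. Suppose $T$ violates \eqref{eq:cond}. Since $\cov(S,T)^2\leq x_Sx_T(1-x_T)$, we have $x_T(1-x_T)>\beta$. The functionals $\pE[X_T\,\cdot\,]/x_T$ and $\pE[(1-X_T)\,\cdot\,]/(1-x_T)$ are solutions of the next lower level, because $X_T$ and $1-X_T$ equal their own squares. The average of their potentials, with weights $x_T$ and $1-x_T$, is
$$
\Psi+\sum_Sc_S\frac{\cov(S,T)^2}{x_T(1-x_T)}>\Psi+\beta B .
$$
Pass to the one with the larger potential. This happens fewer than $1/\beta$ times.
\end{proof}

\subsection{Rounding Algorithm}

The algorithm has a scaling parameter $\alpha$ and an accuracy parameter $0<\xi\leq1/(2r^2)$. Almost the whole budget is spent on a sub-collection $\cS_1$ obtained by independent rounding. A small part is spent on a sub-collection $\cS_2$ obtained by Gaussian rounding, whose purpose is to catch correlated pairs.

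\begin{algorithm}[ht]
\caption{Algorithm for $r$-PMC}\label{alg}
{\bf Input:} An $r$-PMC instance and parameters $\xi,\alpha$, with $\alpha$ large in terms of $r,\xi$.

{\bf Output:} A random sub-collection $\cS'$.
\begin{algorithmic}[1]
\STATE If the sets of cost zero have profit at least $q$, output them and stop.
\STATE $\theta\leftarrow\alpha^{-r/(r-1)}$, $\tau\leftarrow\xi\gamma_r\theta$, $\beta\leftarrow\tau^9$, $\varphi\leftarrow\xi\alpha\tau$.
\STATE Start with $B$ equal to the least positive cost, and multiply $B$ by $1+\xi$ until \eqref{eq:ip} has a solution of level $\lceil1/\beta\rceil+1$.
\STATE Apply Lemma \ref{lem:cond} to this solution.
\STATE Put each $S$ into $\cS_1$ independently with probability $\min\{1,\alpha x_S\}$.
\STATE $\mathcal M\leftarrow\{S\colon\tau\leq x_S\leq1/2\}$. Independently of $\cS_1$, draw jointly Gaussian standard variables $(g_S)_{S\in\mathcal M}$ with correlations
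$$\rho_{ST}=\cov(S,T)\big/\sqrt{x_S(1-x_S)x_T(1-x_T)}.$$
\STATE Let $\cS_2$ consist of those $S\in\mathcal M$ for which $g_S$ falls in the upper tail of probability $\varphi$.
\STATE Output $\cS'=\cS_1\cup\cS_2$.
\end{algorithmic}
\end{algorithm}

\subsection{Approximation Analysis}

We may assume that the algorithm does not stop in Line 1. Then $B\leq(1+\xi)opt$. In this subsection, $o(\cdot)$ refers to $\alpha\to\infty$ with $r,\xi$ fixed, and the constants in $O(\cdot)$ depend only on $r$. All estimates are uniform over instances.

\begin{lemma}\label{lem:cost}
$\Pr[c(\cS')>(1+3\xi)\alpha B]=o(\theta)$.
\end{lemma}
\begin{proof}
The variable $c(\cS_1)/B$ is a sum of independent terms in $[0,1]$ and has mean at most $\alpha$. By the Chernoff bound, it exceeds $(1+\xi)\alpha$ with probability at most $e^{-\xi^2\alpha/3}=o(\theta)$.

Since $c(\mathcal M)\leq B/\tau$, we have $\E[c(\cS_2)]\leq\xi\alpha B$. For $S,T\in\mathcal M$, we have $|\rho_{ST}|\leq2|\cov(S,T)|/\tau$. By Lemma \ref{lem:gauss}$(i)$, the Cauchy--Schwarz inequality and \eqref{eq:cond},
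$$
\Var(c(\cS_2))\leq\frac2\tau\sum_{T\in\mathcal M}c_T\sum_{S\in\mathcal M}c_S|\cov(S,T)|
\leq\frac2\tau\cdot\frac B\tau\cdot\sqrt{\frac B\tau\cdot\beta B}=2\tau^2B^2 .
$$
By Chebyshev's inequality, $\Pr[c(\cS_2)>2\xi\alpha B]\leq2\tau^2/(\xi\alpha)^2=o(\theta)$.
\end{proof}

For a fixed element $e$, call $z_{e,S}$ the {\em weight} of a set $S\ni e$. Each weight is at most $\min\{x_S,y_e\}$, and the total weight is $r_ey_e$.

\begin{lemma}\label{lem:group}
Let $y_e>0$, let $j\geq0$ be an integer, and let $\mathcal T$ be a family of sets containing $e$ with total weight at least $jy_e$. Then
$$
\Pr[|\cS_1\cap\mathcal T|\geq j]\geq(1-e^{-\alpha y_e/2})^j\geq\min\{1/2,\alpha y_e/4\}^j .
$$
\end{lemma}
\begin{proof}
A family of weight at least $y_e$ has a sub-family with weight in $[y_e/2,y_e]$. Indeed, take one set of weight at least $y_e/2$ if there is one, and otherwise add sets until the weight reaches $y_e/2$. Repeating this gives $j$ disjoint sub-families of $\mathcal T$. They are missed by $\cS_1$ independently, each with probability at most $e^{-\alpha y_e/2}$.
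\end{proof}

The next lemma is the main step.

\begin{lemma}\label{lem:elem}
There is a constant $C_r>0$ such that, for $\alpha$ large enough in terms of $r$ and $\xi$, every element $e$ is fully covered by $\cS'$ with probability
\begin{equation}\label{eq:elem}
\pi_e\geq y_e-\gamma_r\theta(1-y_e)-C_r\xi\theta .
\end{equation}
\end{lemma}
\begin{proof}
Write $y=y_e$. If $y<\gamma_r\theta$, the right side of \eqref{eq:elem} is at most $\gamma_r^2\theta^2-C_r\xi\theta<0$.

Suppose $y>16\theta$, and apply Lemma \ref{lem:group} with $j=r_e\leq r$. If $\alpha y\leq2$, then $\pi_e\geq(\alpha y/4)^r=4^{-r}(y/\theta)^{r-1}y\geq y$. If $\alpha y>2$ and $y\leq2^{-r}$, then $\pi_e\geq2^{-r}\geq y$. If $y>2^{-r}$, then $\pi_e\geq1-r\exp(-\alpha/2^{r+1})\geq y-o(\theta)$. In each case \eqref{eq:elem} holds.

From now on $\gamma_r\theta\leq y\leq16\theta$. Then $\alpha y\leq16\theta^{1/r}=o(1)$, and the bound in Lemma \ref{lem:group} is at least $(\gamma_r\theta^{1/r}/4)^j$. Call a set $S\ni e$ {\em heavy} if its weight is at least $\xi y$, and {\em light} otherwise. There are at most $r/\xi$ heavy sets. Let $K=16(4/\gamma_r)^{r-1}$. We consider four cases, assuming in each that the earlier ones do not apply. In the first three we show $\pi_e\geq16\theta\geq y$.

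\smallskip
{\bf Case 1.} $r_e<r$. Then $\pi_e\geq(\gamma_r/4)^{r-1}\theta^{1-1/r}\geq16\theta$.

\smallskip
{\bf Case 2.} Some heavy set $S$ has $x_S>K\theta$. Then $S\in\cS_1$ with probability at least $K\theta^{1/r}$. The other sets containing $e$ have total weight at least $(r-1)y$. By independence,
$\pi_e\geq K\theta^{1/r}(\gamma_r\theta^{1/r}/4)^{r-1}=16\theta$.

\smallskip
{\bf Case 3.} Two distinct heavy sets $S,T$ have $x_{ST}>\xi^3y$. Since $\tau\leq\xi y\leq x_S,x_T\leq K\theta$, both sets are in $\mathcal M$, and
$$
\rho_{ST}\geq\frac{\xi^3\gamma_r\theta-K^2\theta^2}{K\theta}\geq\frac{\xi^3\gamma_r}{2K}.
$$
This bound does not depend on $\alpha$, while $\varphi=\xi^2\gamma_r\theta^{1/r}\to0$. By Lemma \ref{lem:gauss}$(ii)$, $\Pr[S,T\in\cS_2]/\theta^{2/r}\to\infty$. The other sets containing $e$ have total weight at least $(r-2)y$, and $\cS_1$ is independent of $\cS_2$. Hence
$$
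\pi_e\geq\Pr[S,T\in\cS_2]\cdot(\gamma_r\theta^{1/r}/4)^{r-2}\geq16\theta .
$$

{\bf Case 4.} All pairs of distinct heavy sets have $x_{ST}\leq\xi^3y$. By Lemma \ref{lem:pairs}, the heavy sets have total weight at most $(1+r^2\xi)y$. Let $uy$ be the total weight of the light sets, so that $r-1-r^2\xi\leq u\leq r$.

Let $\Sigma$ be the sum of $\prod_{S\in\mathcal A}z_{e,S}$ over all families $\mathcal A$ of $r$ sets containing $e$. If at most $r$ distinct light sets are picked one after another, the light weight available at each step is at least $(u-r\xi)y\geq0$. Counting only the families with at most one heavy set, we obtain
$$
\frac{\Sigma}{y^r}\geq(r-u)\frac{(u-r\xi)^{r-1}}{(r-1)!}+\frac{(u-r\xi)^r}{r!}\geq\psi(u)-O(\xi),
$$
where $\psi(u)=(r-u)u^{r-1}/(r-1)!+u^r/r!$. On $[0,r]$ we have $\psi'(u)=(r-u)u^{r-2}/(r-2)!\geq0$, and $\psi(r-1)=a_r$. So $\Sigma\geq(a_r-O(\xi))y^r$.

Lowering the selection probability of each $S\ni e$ in Line 5 to $\alpha z_{e,S}$ can only decrease the chance that $\cS_1$ fully covers $e$. After this change, exactly $r$ of these sets are selected with probability at least $\alpha^r\Sigma\prod_{S\ni e}(1-\alpha z_{e,S})\geq(1-r\alpha y)\alpha^r\Sigma$. Since $\alpha y=o(1)$ and $(\alpha y)^r\leq16^r\theta$, it follows from \eqref{eq:max} that
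$$
\pi_e\geq a_r(\alpha y)^r-O(\xi\theta)\geq y-\gamma_r\theta-O(\xi\theta).
$$
This implies \eqref{eq:elem}, because $\gamma_r\theta y=o(\theta)$.
\end{proof}

\begin{Theorem}\label{th:upper}
Let $r\geq2$, $q\in(0,1)$ and $t>1$. For every sufficiently small constant $\varepsilon>0$, $r$-PMC with covering ratio $q$ has an $(\varepsilon,t\Lambda(\varepsilon))$-approximation.
\end{Theorem}
\begin{proof}
Fix $t'\in(1,t)$ and let $\alpha=t'\Lambda(\varepsilon)$. By \eqref{eq:scale}, $\theta/\varepsilon$ does not depend on $\varepsilon$, and $(1-q)\gamma_r\theta<\varepsilon$. So we can choose $\xi$, independently of $\varepsilon$, such that
$$
(1+\xi)(1+3\xi)t'\leq t\quad\mbox{and}\quad(1-q)\gamma_r\theta+(C_r+1)\xi\theta\leq(1-\xi)\varepsilon .
$$
For small $\varepsilon$, $\alpha$ is large enough for Lemma \ref{lem:elem}, and the probability in Lemma \ref{lem:cost} is at most $\xi\theta$. Multiplying \eqref{eq:elem} by $p_e$, summing, and using $\sum_ep_ey_e\geq q$ gives
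$$
\E[p(\cS')]\geq q-(1-q)\gamma_r\theta-C_r\xi\theta .
$$
Let $Q=p(\cS')$ if $c(\cS')\leq(1+3\xi)\alpha B$, and $Q=0$ otherwise. Then $\E Q\geq q-\varepsilon+\xi\varepsilon$. As $Q\leq1$, we get $\Pr[Q\geq q-\varepsilon]\geq\xi\varepsilon$.

Run Algorithm \ref{alg} independently $\lceil2/(\xi\varepsilon)\rceil$ times, and return the cheapest output of profit at least $q-\varepsilon$. With probability at least $1-e^{-2}$, such an output exists and costs at most $(1+3\xi)\alpha B\leq t\Lambda(\varepsilon)\cdot opt$.
\end{proof}

\begin{remark}\label{rem:f}
The frequency in Theorem \ref{th:lower} has to grow with $1/\varepsilon$. If $f$ is fixed and $(f+r^2)\xi<1$, then Case 4 cannot occur, since the total weight would be at most $(1+r^2\xi+f\xi)y<ry$. The value of $\gamma_r$ matters only in that case. It can then be replaced by an arbitrarily small positive constant, which gives ratio $o(\varepsilon^{-(1-1/r)})$.
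\end{remark}

\section{PMC with Unbounded Requirements}

When $r_{\max}$ is not bounded, the linear relaxation and independent rounding suffice. The hardness part below is of the same kind as the hypergraph gap in \cite{Man}. We derive it from Section 3 to complete the picture.

\begin{Theorem}\label{th:unb}
Let $q\in(0,1)$ and $t>0$, and let $\varepsilon>0$ be a sufficiently small constant. If $t>1$, then PMC with covering ratio $q$ has an $(\varepsilon,t(1-q)/\varepsilon)$-approximation. If $t<1$, it has none, assuming SSEH and $NP\not\subseteq BPP$.
\end{Theorem}
\begin{proof}
Let $t>1$. Fix $t'\in(1,t)$ and $\xi\in(0,1)$ with $(1+\xi)(1+3\xi)t'\leq t$ and $(1+\xi)/t'<1-\xi$. Put $\alpha=t'(1-q)/\varepsilon$, and in this proof let $\theta=(1+\xi)/\alpha$. Run Lines 1, 3 and 5 of Algorithm \ref{alg} with the linear relaxation of \eqref{eq:ip}, and output $\cS_1$.

Consider an element with $y_e\geq\theta$. The sets with $\alpha z_{e,S}\geq1$ are always selected. Suppose there are $j<r_e$ of them, since otherwise $e$ is fully covered. The number of selected sets among the others containing $e$ has mean $m\geq(r_e-j)\alpha y_e$. Thus $m\geq\alpha y_e$ and $r_e-j\leq m/(1+\xi)\leq(1-\xi/2)m$. By the Chernoff bound and concavity,
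$$
\pi_e\geq1-e^{-\xi^2\alpha y_e/8}\geq y_e(1-e^{-\xi^2\alpha/8}).
$$
If $y_e<\theta$, then $y_e-\theta(1-y_e)\leq\theta^2$. So every element has $\pi_e\geq y_e-\theta(1-y_e)-o(\varepsilon)$, and the expected profit is at least $q-(1+\xi)\varepsilon/t'-o(\varepsilon)$. As in Lemma \ref{lem:cost}, the cost exceeds $(1+\xi)\alpha B$ with probability $o(\varepsilon)$. We finish by repetition, as in Theorem \ref{th:upper}.

Now let $t<t'<t''<1$. Use the reduction of Section 3 with $\alpha=t'(1-q)/\varepsilon$ and $y=t''/\alpha$. For small $\varepsilon$, we have $\varepsilon/(1-q)<1-e^{-y}<q$. For a no-graph, \eqref{eq:budget} gives $\lambda\leq t''r$, and a fully covered element has $N\geq r-1$. By Lemma \ref{lem:poisson} and Markov's inequality, for each $1\leq m<r$ the fully covered fraction is at most
$$
\frac{\lambda^m/m!}{\binom{r-1}m}+o(1)\leq\Big(\frac{t''r}{r-m}\Big)^m+o(1)\qquad(k\to\infty).
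$$
This can be made arbitrarily small by taking first $m$, then $r$, and then $k$ large. Lemmas \ref{lem:yes} and \ref{lem:pad} complete the proof.
\end{proof}

\section{Conclusion}

For linear costs, fixed $q$, and requirements at most a fixed $r\geq2$, the ratio $O(b/\varepsilon)$ of \cite{SZD} can be improved to $(1+o(1))\Lambda(\varepsilon)$ as $\varepsilon\to0$. Assuming SSEH and $NP\not\subseteq BPP$, no bound valid for all frequencies has a smaller leading term. The lower bound carries over to submodular costs, which include linear ones, but our algorithm does not.

Two questions remain. By Remark \ref{rem:f}, a fixed frequency allows a ratio of smaller order, and it would be interesting to find the threshold as a joint function of $f$ and $\varepsilon$. We also do not know whether Theorem \ref{th:lower} can be proved without SSEH.

\end{document}
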